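# A linear bias is within a factor of four of full control in one-dimensional convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work-minimizing protocols for overdamped systems can be computed under both full and limited control of the potential, but little is known about the gap between the two optima away from slow driving. Here we bound this gap at every duration when the only control is a linear bias. For every convex potential in one dimension, an explicit monotonic protocol does no more work than the best full-control protocol that is given a quarter of the time. Additional control therefore lowers the excess work by at most a factor of four. Both optima are bracketed in terms of the equilibrium force–extension curve, and the constant four in this bracket is sharp. In the limiting example, a particle pressed rapidly against a wall, full control gains at least a factor of two and five standard protocols lose an unbounded factor. We also bound the gap by $16e^{8B}$ for one-dimensional potentials with barriers of height at most $B$, and by $(\kappa+1)^2/4\kappa$ for convex potentials of condition number $\kappa$ in any dimension. Exponential growth in $B$ is unavoidable, as is linear growth in $\kappa$ in two or more dimensions.

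## I. Introduction

The least work needed to drive a stochastic system in finite time depends on what can be controlled. If the whole potential is adjustable, the overdamped problem is solved by optimal transport [1, 2]. With only a few parameters, there are closed-form solutions for harmonic traps [3] and approximations for slow [4] and fast [5] driving.

Zhong and DeWeese [6] used Pontryagin's principle to compute limited-control optima at arbitrary speed. They found that the mean position in a linearly biased double well moves at nearly constant velocity. They explained this by supposing that the limited-control optimum approximates the full-control one. Their work leaves open how good that approximation is, and hence how much further control could improve on their protocols.

Later work addresses parts of this question. Geodesic-counterdiabatic protocols are exact for harmonic potentials [7], and a strong trap with adjustable center and stiffness can be treated approximately at any duration [8]. Sawchuk and Sivak study the cost of constraints in discrete systems through symmetry and slow-driving geometry [9]. There are lower bounds on dissipation under constraints [10], and upper bounds on the entropy production rate of a given protocol under a positive curvature bound [11]. Closest in spirit is the near-optimality of conservative driving for jump processes [12]. We know of no earlier bound on the ratio of limited- to full-control work that is uniform over durations and over a general class of anharmonic potentials.

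In this work we prove such bounds for a linear bias. Let $W_{\rm lin}(t_f)$ and $W_{\rm full}(t_f)$ be the least excess work in time $t_f$ under a linear bias and under full control. For every convex potential in one dimension, we show that

$$M(t_f)\le W_{\rm full}(t_f)\le W_{\rm lin}(t_f)\le M(t_f/4)\le 4M(t_f),$$

where $M$ depends only on the equilibrium force–extension curve. No further condition on the curvature is needed. The result covers the pulling potential $U_{\rm sys}(x)+k(x-\lambda)^2/2$ of Ref. [6] whenever $k\ge-\inf U_{\rm sys}''$.

The paper proceeds as follows. We first derive the lower bound, which is elementary, and then construct a protocol that achieves the upper bound. Next we solve an example showing that $t_f/4$ cannot be improved. Finally, we treat barriers and higher dimensions, where we also prove a quantitative form of the constant-velocity rule for uniformly convex potentials.

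## II. Lower bound derivation

We set $k_BT$ and the diffusion coefficient to one. The potential is $U(x,\lambda)=V(x)-\lambda\cdot x$ on $\mathbb R^d$, where $V$ is smooth with Hessian bounded below. We consider two settings:

- $d=1$, $V$ is a convex function plus a bounded one, $\lambda_i<\lambda_f$, and $e^{-U}$ is integrable at both $\lambda_i$ and $\lambda_f$. If $V$ is convex, we also allow an interval with reflecting walls.
- $d$ is arbitrary and $V$ is uniformly convex.

Let $p_\mu\propto e^{-U(\cdot,\mu)}$ be the equilibrium density at force $\mu$, and let $m(\mu)$ be its mean. Subscripts $i$, $f$ and $*$ refer to the forces $\lambda_i$, $\lambda_f$ and $\lambda_*$.

A protocol is a bounded, piecewise continuous $\lambda(t)$ running from $\lambda_i$ to $\lambda_f$, with jumps allowed at both ends. Starting from $\rho_0=p_i$, the density obeys

$$\partial_t\rho=-\nabla\cdot(\rho u),\qquad u=\lambda-\nabla V-\nabla\ln\rho .$$

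Write $\sigma=\langle|u|^2\rangle$ for the entropy production rate, $D$ for relative entropy and $\mathcal W$ for the $L^2$-Wasserstein distance. We use the standard relations [1, 2, 13]

$$W_{\rm ex}=W-\Delta F=\int_0^{t_f}\sigma\,dt+D(\rho_{t_f}\|p_f),\tag{1}$$

$$\frac{d\langle x\rangle}{dt}=\langle u\rangle,\qquad \mathcal W(\rho_{t_1},\rho_{t_2})\le\int_{t_1}^{t_2}\sqrt\sigma\,dt .\tag{2}$$

The infimum of $W_{\rm ex}$ over protocols is $W_{\rm lin}(t_f)$. The full-control optimum is [1, 2, 7]

$$W_{\rm full}(t)=\inf_\rho\big[\mathcal W(p_i,\rho)^2/t+D(\rho\|p_f)\big].$$

Equations (1) and (2) give $W_{\rm full}\le W_{\rm lin}$.

Given a duration $t$, define $\lambda_*$ and $v_*$ by

$$\lambda_f-\lambda_*=2v_*,\qquad v_*=(m_*-m_i)/t.\tag{3}$$

In one dimension $m$ is increasing, so there is a unique root, and it lies in $(\lambda_i,\lambda_f)$. For uniformly convex $V$, Eq. (3) is the stationarity condition of a strongly convex function, since $m$ is the gradient of the log partition function.

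Because $\ln(p_*/p_f)$ is affine, every density $\rho$ satisfies

$$D(\rho\|p_f)=D(\rho\|p_*)+D(p_*\|p_f)-(\lambda_f-\lambda_*)\cdot(\langle x\rangle_\rho-m_*).\tag{4}$$

Completing the square shows that $|\langle x\rangle_\rho-m_i|^2/t+D(\rho\|p_f)$ is smallest at $\rho=p_*$. The distance $\mathcal W$ is at least the distance between the means, so

$$W_{\rm full}(t)\ge M(t):=\min_\mu\left[\frac{|m(\mu)-m_i|^2}{t}+D(p_\mu\|p_f)\right],\tag{5}$$

with the minimum at $\mu=\lambda_*$. In one dimension,

$$D(p_*\|p_f)=\int_{\lambda_*}^{\lambda_f}(\lambda_f-\mu)\,dm(\mu),$$

so $M$ is determined by the curve $m(\mu)$.

Inserting $\sigma\ge|\langle u\rangle|^2$ and Eq. (4) into Eq. (1), with $t=t_f$ in Eq. (3), gives a refinement valid for every protocol:

$$W_{\rm ex}\ge M(t_f)+\int_0^{t_f}\Big|\frac{d\langle x\rangle}{dt}-v_*\Big|^2dt.\tag{6}$$

## III. Upper bound derivation

In this section $d=1$. Let $F_t$ and $P_\mu$ be the cumulative distributions of $\rho_t$ and $p_\mu$. We measure how far the system trails each equilibrium state by

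$$R(\mu,t)=\int(F_t-P_\mu)_+\,dx .$$

Raising $\mu$ increases $R$, and applying a force larger than $\mu$ decreases it. We bound both rates in terms of the probability of the trailing set $\{F_t>P_\mu\}$. We then choose a protocol for which this unknown probability cancels.

### A. An equilibrium inequality

Fix $\mu$, write $s^2=m'(\mu)$ for the variance of $p=p_\mu$, and set

$$q(x)=-\partial_\mu P_\mu(x)=\int_x^\infty(y-m)\,p(y)\,dy .$$

Then $q\ge0$ and $\int q\,dx=s^2$. We claim that if $V$ is convex and $C^1$, then for every measurable set $S$ and every $a\ge0$,

$$\int_S q\,dx\le s^2\big[a\,p(S)+e^{-a}\big].\tag{7}$$

The ratio $\tau=q/p$ is the Stein kernel of $p$; see Ref. [14] for related bounds. The variance comparison and the last integration below are classical arguments from the theory of stochastic orders [15].

First, conditioning $p$ on an interval $I$ does not increase its variance. Let $Q$ be the quantile function. The function $J(r)=p(Q(r))=1/Q'(r)$ is nonnegative and concave, since $J'=-U'(Q)$. If $I$ occupies the quantiles $(r_0,r_1)$, the corresponding function for the conditioned law is

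$$\frac{J(r_0+(r_1-r_0)r)}{r_1-r_0}\ge J(r).$$

The inequality holds because the argument on the left is a convex combination of $r$, $0$ and $1$, with weight $r_1-r_0$ on $r$. The conditioned quantile function thus has smaller increments than $Q$. Since the variance equals $\frac12\iint(Q(r)-Q(r'))^2dr\,dr'$, we get ${\rm Var}_I(x)\le s^2$.

Now let $c>0$, and let $I$ be a component of $\{\tau>c\}$, with conditional mean $x_I$. The function $q-cp$ vanishes at a finite end of $I$ and decays exponentially at an infinite end. Its derivative is $-(x-m-cU')p$. Integrating by parts against $x-x_I$ gives

$$\int_I(q-cp)\,dx=p(I)\big[{\rm Var}_I(x)-c\,{\rm Cov}_I(x,U')\big]\le s^2p(I),$$

because $U'$ is nondecreasing.

Summing over components, $H(c)=\int(q-cp)_+dx$ satisfies

$$H(c)\le s^2p(\tau>c)=-s^2H'(c)$$

almost everywhere. Since $H(0)=s^2$, it follows that $H(c)\le s^2e^{-c/s^2}$. Finally, $\int_Sq\le c\,p(S)+H(c)$, and the choice $c=as^2$ proves Eq. (7).

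### B. An inequality for the current

Suppose that $\lambda\ge\lambda_i$ throughout the protocol. Comparing with a trajectory driven by the same noise at constant force $\lambda_i$ shows that $F_t\le P_i$.

Fix $\mu\in[\lambda_i,\lambda_f]$ and a time at which $\sigma$ is finite. Put $G=F_t-P_\mu$ and $S=\{G>0\}$. Since $G$ tends to zero at both ends of every component of $S$,

$$\rho_t(S)=p_\mu(S).$$

Let $\varphi$ be a bounded, positive $C^1$ weight such that $g=(V'-\mu)\varphi-\varphi'$ is nondecreasing and integrable against $p_i$ and $p_\mu$. For convex $V$ we may take $\varphi=1$. Other weights will be needed in Sec. V A. We claim that

$$\int_S\varphi\,u\rho\,dx\ge(\lambda-\mu)\int_S\varphi\,\rho\,dx.\tag{8}$$

Using $p_\mu'=-(V'-\mu)p_\mu$, we find

$$\varphi\rho\,(u-\lambda+\mu)=-(\varphi G')'-gG' .$$

In a component of $S$, choose points $a_n$ and $b_n$ tending to its left and right ends, with $G'(a_n)\ge0\ge G'(b_n)$. The integral over $(a_n,b_n)$ equals

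$$-\big[\varphi G'\big]_{a_n}^{b_n}-\big[gG\big]_{a_n}^{b_n}+\int_{a_n}^{b_n}G\,dg\ \ge\ -\big[gG\big]_{a_n}^{b_n}.$$

The last term tends to zero. This is clear at a finite end. At an infinite end it follows from $0<G\le\min(P_i,1-P_\mu)$, since $g$ is monotone and integrable. Summing over components proves Eq. (8).

For the rest of this section, let $V$ be convex. Along a nondecreasing, piecewise $C^1$ path $\mu(t)$, we have $\partial_tG=\dot\mu\,q-u\rho$. This is integrable in space and time, so $R(\mu(t),t)$ is absolutely continuous with derivative $\int_S\partial_tG\,dx$. Equations (7) and (8) give

$$\frac{d}{dt}R(\mu(t),t)\le e^{-a}s^2\dot\mu+\big[as^2\dot\mu-(\lambda-\mu)\big]\,p_\mu(S)\qquad\text{for every }a\ge0.\tag{9}$$

### C. The protocol

Let $\lambda_*$ solve Eq. (3) for the duration $t_f/4$. Set $\ell=m_*-m_i$ and $v=2\ell/t_f$, so that $\lambda_f=\lambda_*+4v$. The protocol jumps to $\lambda_i+v$ and then reaches each force $\lambda\le\lambda_f$ at the time

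$$\boxed{\;t(\lambda)=2\int_{\lambda_i}^{\min(\lambda_*,\,\lambda-v)}\left(\frac1v-\frac1{\lambda-\mu}\right)dm(\mu).\;}\tag{10}$$

Since $t(\lambda_f)<2\ell/v=t_f$, it arrives early and then rests at $\lambda_f$. Differentiating gives

$$t'(\lambda)=\int_{\lambda_i}^{\min(\lambda_*,\,\lambda-v)}\frac{2\,dm(\mu)}{(\lambda-\mu)^2}.\tag{11}$$

For an increasing protocol, the definitions of $W$ and $\Delta F$ give

$$W_{\rm ex}=\int_{\lambda_i}^{\lambda_f}L(\lambda)\,d\lambda,\qquad L(\lambda)=m(\lambda)-\langle x\rangle_{t(\lambda)}\le R(\lambda,t(\lambda)),\tag{12}$$

where $t(\lambda)=0$ during the initial jump.

To bound the lag $L$ at a force $\lambda_0>\lambda_i+v$, put $t_0=t(\lambda_0)$ and fix $\mu_1$ with $\lambda_i<\mu_1<\min(\lambda_*,\lambda_0-v)$. On $[\lambda_i,\mu_1]$ define

$$a(\mu)=2\ln\frac{\lambda_0-\mu}{v}=\int_{\mu+v}^{\lambda_0}\frac{2\,d\lambda}{\lambda-\mu}>0 .$$

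We follow the path that makes the bracket in Eq. (9) vanish:

$$a(\mu)\,s^2(\mu)\,\dot\mu=\lambda(t)-\mu,\qquad\mu(0)=\lambda_i.\tag{13}$$

Since $\lambda(t)$ is increasing, the gap $\lambda(t)-\mu(t)$ decays at most exponentially. It therefore stays positive, and $\mu(t)$ is strictly increasing.

*The path reaches $\mu_1$ by time $t_0$.* We prove this by a pricing argument of the kind used for comparative advantage in economics [16].

Suppose instead that $\mu(t_0)=\mu_2<\mu_1$. For $\mu\le\mu_2$, let $\Lambda(\mu)$ be the force applied when the path passes $\mu$. On $[\mu_2,\mu_1]$, set $\Lambda=\lambda_0$. Then $\Lambda$ is continuous and nondecreasing, and $\Lambda(\mu)>\mu$. Define

$$w(\mu)=\exp\int_{\lambda_i}^{\mu}\frac{d\mu'}{\Lambda(\mu')-\mu'},\qquad\text{so that}\qquad \partial_\mu\big[w(\mu)(\lambda-\mu)\big]=w(\mu)\,\frac{\lambda-\Lambda(\mu)}{\Lambda(\mu)-\mu}.$$

For each $t\le t_0$, the function $w(\mu)(\lambda(t)-\mu)$ is therefore largest on $[\lambda_i,\mu_1]$ at $\mu=\mu(t)$. Using Eq. (11) and then Eq. (13), we obtain

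$$\begin{aligned}\int_{\lambda_i}^{\mu_1}wa\,dm&=\int_{\lambda_i+v}^{\lambda_0}d\lambda\int_{\lambda_i}^{\min(\mu_1,\,\lambda-v)}w(\mu)(\lambda-\mu)\,\frac{2\,dm(\mu)}{(\lambda-\mu)^2}\\&\le\int_0^{t_0}w(\mu(t))\,\big(\lambda(t)-\mu(t)\big)\,dt=\int_{\lambda_i}^{\mu_2}wa\,dm .\end{aligned}$$

This contradicts $\mu_2<\mu_1$.

Now integrate Eq. (9) along the path, starting from $R(\lambda_i,0)=0$. Once the path reaches $\mu_1$, hold it there until $t_0$. During this wait $R$ cannot increase, since $\lambda>\mu_1$. Hence

$$R(\mu_1,t_0)\le\int_{\lambda_i}^{\mu_1}e^{-a}\,dm .$$

Also, $R(\lambda_0,t_0)\le R(\mu_1,t_0)+m(\lambda_0)-m(\mu_1)$. Letting $\mu_1$ increase to $\min(\lambda_*,\lambda_0-v)$ yields

$$L(\lambda_0)\le\int_{\lambda_i}^{\min(\lambda_*,\lambda_0)}\min\Big(1,\frac{v^2}{(\lambda_0-\mu)^2}\Big)\,dm(\mu)+\big(m(\lambda_0)-m_*\big)_+ .$$

During the initial jump this holds with equality. Integrating over $\lambda_0$ and using $\int_0^\infty\min(1,v^2/y^2)\,dy=2v$, we find

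$$W_{\rm ex}\le2v\ell+\int_{\lambda_*}^{\lambda_f}(\lambda_f-\mu)\,dm=\frac{4\ell^2}{t_f}+D(p_*\|p_f)=M(t_f/4).$$

Together with Eq. (5), this proves our main result.

**Theorem 1.** *Let $d=1$ and let $V$ be convex, as in Sec. II. For every $t_f>0$, the monotonic protocol (10) has $W_{\rm ex}\le M(t_f/4)$. Consequently,*

$$M(t_f)\le W_{\rm full}(t_f)\le W_{\rm lin}(t_f)\le M(t_f/4)\le W_{\rm full}(t_f/4)\le4W_{\rm full}(t_f).$$

*In particular, $W_{\rm lin}(t_f)\le4(m_f-m_i)^2/t_f$.*

## IV. Analytic example

For a harmonic potential, the exact solution [3] gives $W_{\rm lin}=M(t_f)$. To approach the other end of the bracket, take $V=0$ on $x\le0$ with a reflecting wall at the origin, and set

$$t_f=\varepsilon,\qquad\lambda_i=1,\qquad\lambda_f=\varepsilon^{-2},\qquad\varepsilon\to0 .$$

In terms of $z=-x$, the equilibria are $p_\mu=\mu e^{-\mu z}$. Thus $M(t)\le1/t$ and $W_{\rm full}\le\mathcal W(p_i,p_f)^2/\varepsilon\le2/\varepsilon$. Theorem 1 gives $W_{\rm lin}\le4/\varepsilon$.

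Consider any sequence of protocols, monotonic or not, with $\varepsilon W_{\rm ex}\to\omega<\infty$. Let $A(t)=\int_0^t\lambda\,dt'$ be the impulse and $N_t$ the integrated noise, which has variance $2t$. The reflected trajectory is

$$Z_t=\max\Big\{Z_0-A(t)+N_t,\ \sup_{t'\le t}\big[A(t')-A(t)+N_t-N_{t'}\big]\Big\}.\tag{14}$$

Here $Z_0$ is a unit exponential variable independent of $N$. Keeping the first entry, using $Z_t\ge0$ and applying Jensen's inequality gives

$$\langle z\rangle_t\ge e^{-A_+},\qquad\Pr(Z_t\ge\sqrt\varepsilon)\ge e^{-A_+-2\sqrt\varepsilon},\tag{15}$$

where $A_+=\max(A(t),0)$.

The average of $e^{\lambda_fz/2}$ under $p_f$ is $2$, so the variational formula for relative entropy gives $D(\rho\|p_f)\ge\lambda_f\langle z\rangle/2-\ln2$. Equation (1) then forces $\langle z\rangle_{t_f}=O(\varepsilon)$. By Eq. (15), the impulse must reach the level $\bar A=\frac12\ln(1/\varepsilon)$ once $\varepsilon$ is small.

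Dissipation limits how fast it can get there. For $\chi(z)=\min(z/\sqrt\varepsilon,1)$, integration by parts gives

$$\langle\chi\,(\lambda+\partial_z\ln\rho)\rangle=\lambda\langle\chi\rangle-\langle\chi'\rangle .$$

Hence $|\lambda|\langle\chi\rangle\le\sqrt{\sigma\langle\chi\rangle}+\varepsilon^{-1/2}$. Divide by $\sqrt{\langle\chi\rangle}$ and use Eq. (15). As long as $A\le\bar A$, this gives

$$|\lambda|\,e^{-A_+/2}\le e^{\sqrt\varepsilon}\sqrt\sigma+O(\varepsilon^{-3/4}).$$

For $\theta\in[0,1]$, let $h(\theta)=\int_0^{A(\varepsilon\theta)}e^{-y_+/2}dy$ until $A$ first reaches $\bar A$, and hold $h$ constant afterwards. Then $h(0)=0$, $h(1)\to2$, and

$$\|h'\|_{L^2(0,1)}\le e^{\sqrt\varepsilon}\sqrt{\varepsilon W_{\rm ex}}+O(\varepsilon^{1/4}).$$

A subsequence therefore converges uniformly to an absolutely continuous $h_0$ with

$$h_0(0)=0,\qquad h_0(1)=2,\qquad\int_0^1h_0'^2\,d\theta\le\omega.\tag{16}$$

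It follows that $\omega\ge4$, and that $\omega=4$ requires $h_0=2\theta$. In that case $A(\varepsilon\theta)\to-2\ln(1-\theta)$ locally uniformly on $[0,1)$. This limit is increasing, so Eq. (14) gives $\langle z\rangle_{\varepsilon\theta}\to(1-\theta)^2$.

The same argument rules out a finite $\omega$ for each of the usual protocols.

- **Naive and fast.** The linear ramp and the step to $(\lambda_i+\lambda_f)/2$ [5, 6] both have $A(\varepsilon\theta)\ge\theta^2/2\varepsilon$. Then $h_0=2$ on $(0,1]$, which contradicts continuity.
- **Slow.** The friction is $\langle\tau^2\rangle=2/\lambda^4$, so $1/\lambda$ is linear in time along the geodesic [4]. Its total impulse is at most $\varepsilon(1+\ln\lambda_f)$, which falls short of $\bar A$.
- **Geodesic-counterdiabatic.** This protocol [7] follows a geodesic $\gamma(t)$ ending in $[1,\lambda_f]$ and adds the force $2\dot\gamma/\gamma^2$. The added impulse is at most $2$, so it also falls short.
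- **Constant mean velocity.** Here $\langle z\rangle_{\varepsilon\theta}\to1-\theta$. Since $d\langle z\rangle/dt=-\lambda+\rho_t(0)$ is negative, $\lambda>0$, and Eq. (14) gives $\langle z\rangle=e^{-A}+O(\sqrt\varepsilon)$. Thus $h_0=2(1-\sqrt{1-\theta})$, for which the integral in Eq. (16) diverges.

We have shown the following.

**Theorem 2.** *For the wall with $\lambda_i=1$ and $\lambda_f=t_f^{-2}$, as $t_f\to0$:*

1. *$t_fW_{\rm lin}\to4$ and $\liminf W_{\rm lin}/W_{\rm full}\ge2$. The constant in $W_{\rm lin}(t_f)\le M(t_f/4)$ cannot be lowered.*
2. *Protocols with $W_{\rm ex}/W_{\rm lin}\to1$ satisfy $\langle x\rangle_{\theta t_f}\to-(1-\theta)^2$ for $0\le\theta<1$.*
3. *$W_{\rm ex}/W_{\rm lin}\to\infty$ for the naive, fast, slow and geodesic-counterdiabatic protocols, and for any protocols with constant mean velocity.*

Protocol (10) is thus asymptotically optimal in this example.

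## V. Barriers and higher dimensions

### A. One-dimensional potentials with barriers

Let $V_c$ be the convex envelope of $V$ on $\mathbb R$, which is $C^1$, and set $B=\sup(V-V_c)$. This is the greatest depth of a metastable well under any bias. For the double well of Ref. [6], $B=E_0/4$.

Fix $\mu$ and mark the equilibrium quantities of $V_c$ with $c$. The ratio $p/p^c$ lies in $[be^{-B},b]$ for some $b\ge1$. For nondecreasing functions $f_1,f_2$, the covariance

$$\tfrac12\iint\big(f_1(x)-f_1(y)\big)\big(f_2(x)-f_2(y)\big)\,p(x)p(y)\,dx\,dy$$

has a nonnegative integrand. It therefore lies between $b^2e^{-2B}$ and $b^2$ times its value under $p^c$.

Both $s^2$ and $q(x)={\rm Cov}_p(X,1_{X>x})$ are covariances of this kind, so $q/s^2\le e^{2B}q^c/s_c^2$. Applying Eq. (7) to $p^c\le e^Bp$ gives

$$\int_Sq\,dx\le e^{2B}s^2\big[ae^Bp(S)+e^{-a}\big].\tag{17}$$

In Eq. (8), choose

$$\varphi(x)=\frac{{\rm Cov}_p\big(V_c'(X),1_{X>x}\big)}{p(x)}.$$

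Then $g=V_c'-\langle V_c'\rangle_p$, which is nondecreasing and integrable as required. Under $p^c$ the same covariance equals $p^c(x)$, so $\sup\varphi/\inf\varphi\le e^{3B}$. For $\mu<\lambda$, Eq. (8) and the Cauchy–Schwarz inequality give $(\lambda-\mu)^2\int_S\varphi\rho\le\sigma\sup\varphi$. The trailing set therefore satisfies

$$p_\mu(S)\le\frac{e^{3B}\sigma}{(\lambda-\mu)^2}.\tag{18}$$

Take $\lambda_*$ for the duration $t_f$. Set $\ell=m_*-m_i$, $v=4e^{6B}\ell/t_f$ and $a(y)=2\max(\ln(y/v),0)$. Use the increasing protocol with

$$t'(\lambda)=2e^{6B}\int_{\lambda_i}^{\min(\lambda_*,\lambda)}\frac{a(\lambda-\mu)}{(\lambda-\mu)^2}\,dm(\mu).$$

It finishes by $t_f$, because $\int_0^\infty a(y)y^{-2}dy=2/v$.

Since $R(\lambda_i,t)=0$, we have $R(\lambda,t)=\int_{\lambda_i}^\lambda d\mu\int_Sq\,dx$. Bound the inner integral by Eqs. (17) and (18) when $\mu\le\lambda_*$, and by $s^2$ otherwise. This gives

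$$L(\lambda)\le\tfrac12\sigma\,t'(\lambda)+e^{2B}\int_{\lambda_i}^{\min(\lambda_*,\lambda)}e^{-a(\lambda-\mu)}dm(\mu)+\big(m(\lambda)-m_*\big)_+ .$$

Integrating over $\lambda$ and using Eqs. (1) and (12), we obtain

$$W_{\rm ex}\le\tfrac12W_{\rm ex}+2e^{2B}v\ell+D(p_*\|p_f).$$

Hence $W_{\rm ex}\le16e^{8B}\ell^2/t_f+2D(p_*\|p_f)$. This proves the first assertion below. The second makes rigorous the familiar growth of friction with barrier height [17], and is proved in Sec. SM 2.

**Theorem 3.** *Let $V$ be a potential on $\mathbb R$ as in Sec. II, with $B=\sup(V-V_c)$. For every $t_f$, a monotonic protocol achieves*

$$W_{\rm ex}\le16e^{8B}M(t_f)\le16e^{8B}W_{\rm full}(t_f).$$

*For $V=B(x^2-1)^2$ with $\lambda_f=-\lambda_i=4B$ and $B$ large, $\liminf_{t_f\to\infty}W_{\rm lin}/W_{\rm full}\ge c\,e^B/B$, where $c>0$ is an absolute constant.*

### B. Convex potentials in several dimensions

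Now let all $d$ components of the force be controllable. After rescaling, assume that the eigenvalues of $\nabla^2V$ lie in $[1,\kappa]$ everywhere, and put $K=(\kappa+1)^2/4\kappa$.

For any target force $\lambda_*$, let $v=(m_*-m_i)/t_f$ and apply

$$\lambda(t)=v+\langle\nabla V\rangle_t .$$

This mean-constrained dynamics, studied in another context in Ref. [18], is well posed because $\nabla V$ is Lipschitz. It moves the mean at constant velocity $v$.

Define $\mu(t)$ by $m(\mu(t))=\langle x\rangle_t$. Couple $X\sim\rho_t$ and $X'\sim p_{\mu(t)}$ optimally, and set

$$Y=X-X',\qquad\Phi=\nabla V(X)-\nabla V(X').$$

Then $\langle Y\rangle=0$. Since $\langle\nabla V(X')\rangle=\mu$, we also have $\lambda=v+\mu+\langle\Phi\rangle$. Integrating $W=-\int\langle x\rangle\cdot d\lambda$ by parts gives

$$W_{\rm ex}=|v|^2t_f+D(p_*\|p_f)+E,\qquad E=\int_0^{t_f}v\cdot\langle\Phi\rangle\,dt.$$

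Write $\|\cdot\|$ for the root mean square. Comparison with Eqs. (1) and (4) shows that

$$E\ge\int_0^{t_f}\|u-v\|^2\,dt.\tag{19}$$

Displacement convexity of the entropy implies that optimally coupled densities with finite second moments and Fisher information satisfy [13, Ch. 10]

$$\big\langle[\nabla\ln\rho_t(X)-\nabla\ln p_\mu(X')]\cdot Y\big\rangle\ge0 .$$

The bracket equals $\lambda-\mu-\Phi-u$. Write $\langle\Phi\cdot Y\rangle=k\|Y\|^2$, where $1\le k\le\kappa$. Because $\langle Y\rangle=0$, the inequality gives $k\|Y\|\le\|u-v\|$.

The Hessian bounds give $|\Phi|^2\le(1+\kappa)\,\Phi\cdot Y-\kappa|Y|^2$. Since $Y$ is orthogonal to constants, we also have $\|\Phi\|^2\ge|\langle\Phi\rangle|^2+k^2\|Y\|^2$. Combining these three inequalities,

$$|\langle\Phi\rangle|^2\le\frac{(k-1)(\kappa-k)}{k^2}\,\|u-v\|^2\le\frac{(\kappa-1)^2}{4\kappa}\,\|u-v\|^2 .$$

The last coefficient is $K-1$. The Cauchy–Schwarz inequality and Eq. (19) now give $E^2\le(K-1)|v|^2t_f\,E$. Therefore

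$$W_{\rm ex}\le K|m_*-m_i|^2/t_f+D(p_*\|p_f).$$

Choosing $\lambda_*$ for the duration $t_f/K$ proves the first assertion below. Choosing it for $t_f$ and using Eq. (6) proves the second. The third is proved in Sec. SM 3.

**Theorem 4.** *Suppose $1\le\nabla^2V\le\kappa$ on $\mathbb R^d$, and let $K=(\kappa+1)^2/4\kappa$. For every $t_f$,*

$$W_{\rm lin}(t_f)\le M(t_f/K)\le K\,W_{\rm full}(t_f).$$

*Any optimal protocol satisfies*

$$\frac1{t_f}\int_0^{t_f}\Big|\frac{d\langle x\rangle}{dt}-v_*\Big|^2dt\le\frac{(\kappa-1)^2}{4\kappa}\,|v_*|^2 .$$

*For every $d\ge2$ and $\kappa\ge3$, some such potential and end forces have $\liminf_{t_f\to\infty}W_{\rm lin}/W_{\rm full}\ge c\kappa$, where $c>0$ is an absolute constant.*

## VI. Discussion

For a linearly biased convex potential in one dimension, no additional control of the potential can lower the optimal excess work of Ref. [6] by more than a factor of four. The same factor bounds the benefit of non-monotonic driving. Protocol (10) needs only the equilibrium force–extension curve, so it can be built from measurements without solving the Fokker–Planck equation.

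The constant-velocity rule holds quantitatively when the curvature varies little. If it varies by a factor of two, a constant-velocity protocol is within $12.5\%$ of full control, in any dimension and at any speed. Convexity alone does not justify the rule. Against a wall, the optimal mean follows a parabola in the limit of Sec. IV, because the force acts on a shrinking fraction of the ensemble.

Two constants remain undetermined. The factor four is sharp relative to $M$, but we know only that the worst ratio $W_{\rm lin}/W_{\rm full}$ over one-dimensional convex potentials lies between two and four. With barriers, the worst ratio grows exponentially in $B$ at a rate between one and eight. It would also be interesting to extend the comparison to stiffness control and to underdamped dynamics.

## Supplementary material

### SM 1. Long protocols with little dissipation stay near equilibrium

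Suppose that $V$ is a uniformly convex function plus a bounded one. By the Bakry–Émery, Holley–Stroock and Otto–Villani theorems [19], there is a constant $C$, independent of $\mu\in\mathbb R^d$, such that

$$\mathcal W(\rho,p_\mu)^2\le C\,D(\rho\|p_\mu)\le C^2\int\rho\,|\nabla\ln(\rho/p_\mu)|^2dx .$$

For $\rho=\rho_t$ and $\mu=\lambda(t)$, the last integral is $\sigma(t)$.

Take any sequence of protocols with $t_f\to\infty$ and $t_fW_{\rm ex}$ bounded. Equation (1) gives $\rho_{t_f}\to p_f$ in $\mathcal W$. Every time $t$ lies within one unit of a time $t'$ with $\sigma(t')\le W_{\rm ex}$. By Eq. (2),

$$\mathcal W(\rho_t,p_{\lambda(t')})\le(1+C)\sqrt{W_{\rm ex}}\to0 .$$

The map $m$ is a homeomorphism of $\mathbb R^d$, and $p_\mu$ is continuous in $\mu$. Hence, along any sequence of times at which $\langle x\rangle_t\to m(\mu)$, we have $\rho_t\to p_\mu$ in $\mathcal W$.

We will combine this with the fact that the Wasserstein length of the curve $\rho_t$ is at most $\sqrt{t_fW_{\rm ex}}$, by Eqs. (1) and (2).

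### SM 2. The double well

Let $V=B(x^2-1)^2$ and $\lambda_f=-\lambda_i=4B$, with $B$ large. For any partition $-1=\mu_0<\dots<\mu_n=1$, the mean passes the values $m(\mu_j)$ in order. Section SM 1 gives

$$\liminf_{t_f\to\infty}\sqrt{t_fW_{\rm lin}}\ge\sum_j\mathcal W(p_{\mu_{j-1}},p_{\mu_j}).$$

The curve $\mu\mapsto p_\mu$ has velocity field $q/p$. The supremum of the right side over partitions is therefore its length, $\int_{-1}^1\big(\int q^2/p\,dx\big)^{1/2}d\mu$.

For $|\mu|\le1$, the density $p_\mu$ concentrates at $\pm1$ as $B\to\infty$, with both weights bounded below. On $|x|\le B^{-1/2}$ we thus have $q\ge c_1$ and $p\le c_2\sqrt B\,e^{-B}$, with absolute positive constants. Hence $\int q^2/p\,dx\ge c_3e^B/B$.

On the other hand, $t_fW_{\rm full}\le\mathcal W(p_i,p_f)^2$, which stays bounded as $B\to\infty$. This completes the proof of Theorem 3.

### SM 3. A convex potential in two dimensions

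Let $\delta^2=3/\kappa$ and $\eta=x_2/\delta$, and take

$$V=\tfrac12\big(x_1^2+\eta^2+\cos x_1\cos\eta\big),\qquad\lambda_i=0,\qquad\lambda_f=(0,2\pi/\delta).$$

In the variables $(x_1,\eta)$, the Hessian has eigenvalues $1-\frac12\cos(x_1\pm\eta)$. In $(x_1,x_2)$, it therefore lies between $1/2$ and $\kappa/2$. Rescaling space and time puts it between $1$ and $\kappa$ without changing any work.

The density $p_f$ is a translate of $p_i$ by $2\pi\delta$, so

$$t_fW_{\rm full}\le12\pi^2/\kappa .$$

In the variables $(x_1,\eta)$, the family of equilibria does not depend on $\delta$. Among equilibria with $\langle\eta\rangle=\pi$, let $c_0$ be the infimum of the Wasserstein distance between their $x_1$-marginal and that of $p_i$. This distance is continuous in $\langle x_1\rangle$ and is at least $|\langle x_1\rangle|$. To show that $c_0>0$, it therefore suffices to check the case $\langle x_1\rangle=0$.

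By symmetry, that equilibrium has force $(0,\pi/\delta)$. The two marginals are then proportional to $e^{-x_1^2/2}\,\zeta(\pm\cos x_1)$, where

$$\zeta(y)=\int e^{-(\eta^2+y\cos\eta)/2}\,d\eta .$$

They differ because $\zeta'(0)\ne0$. Thus $c_0$ is a positive absolute constant.

In the setting of Sec. SM 1, the mean stays bounded and must cross $\langle\eta\rangle=\pi$. Along a subsequence, the density at that time converges to one of the equilibria just considered. Hence $\liminf t_fW_{\rm lin}\ge c_0^2$, and

$$\liminf_{t_f\to\infty}\frac{W_{\rm lin}}{W_{\rm full}}\ge\frac{c_0^2}{12\pi^2}\,\kappa .$$

Adding independent harmonic coordinates extends the example to every $d\ge2$. This completes the proof of Theorem 4.

## References

[1] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

[2] Y. Chen, T. T. Georgiou and A. Tannenbaum, IEEE Trans. Autom. Control **65**, 2979 (2020).

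[3] T. Schmiedl and U. Seifert, Phys. Rev. Lett. **98**, 108301 (2007).

[4] D. A. Sivak and G. E. Crooks, Phys. Rev. Lett. **108**, 190602 (2012).

[5] S. Blaber, M. D. Louwerse and D. A. Sivak, Phys. Rev. E **104**, L022101 (2021).

[6] A. Zhong and M. R. DeWeese, *Limited-control optimal protocols arbitrarily far from equilibrium*, Phys. Rev. E **106**, 044135 (2022).

[7] A. Zhong and M. R. DeWeese, *Beyond linear response: equivalence between thermodynamic geometry and optimal transport*, arXiv:2404.01286.

[8] S. Blaber and D. A. Sivak, *Optimal control with a strong harmonic trap*, arXiv:2205.13742.

[9] J. R. Sawchuk and D. A. Sivak, *Extrinsic thermodynamic geometry, symmetry, and the cost of constraint*, arXiv:2611.33443.

[10] A. Kolchinsky and D. H. Wolpert, *Work, entropy production, and thermodynamics of information under protocol constraints*, arXiv:2008.10764.

[11] *Curvature-based upper bounds on excess entropy production rates under time-dependent protocols*, arXiv:2612.41948.

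[12] J. van der Meer and A. Dechant, *Near-optimality of conservative driving in discrete systems*, arXiv:2602.18321.

[13] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser, 2008).

[14] M. Fathi, *Stein kernels and moment maps*, arXiv:1804.04699; A. Saumard, arXiv:1804.03926.

[15] M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, 2007).

[16] A. Costinot, Econometrica **77**, 1165 (2009).

[17] D. A. Sivak and G. E. Crooks, Phys. Rev. E **94**, 052106 (2016).

[18] W. Dreyer, C. Guhlke and M. Herrmann, Contin. Mech. Thermodyn. **23**, 211 (2011).

[19] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Chs. 5 and 9.
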